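# Clustering Coresets that Survive Edge Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for $(k,z)$-clustering is a small weighted set that has nearly the same cost as the input for every choice of $k$ centers. The known coresets for graphs are built for one fixed metric, and a single edge failure can invalidate them.

We show that one sample suffices for all graphs obtained by deleting up to $f$ edges and inserting up to $f$ others. After the failures, the sample is repaired into a coreset with positive weights, using only $O(1)$ words stored on each failed edge. With $\Gamma=\varepsilon^{-\max(2,z)}$, its size is

- $O(\Gamma (k+f)\log n)$ in any $n$-vertex graph, which is optimal up to a constant factor for $k$-median and $k$-means;
- $O\big(\Gamma (k+f)\,h\log\frac{(k+f)h}{\varepsilon}\big)$ in graphs excluding $K_h$ as a minor, including planar and bounded-treewidth graphs.

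The second bound rests on a structural theorem. In a minor-free graph, the number of approximately distinct ways in which $k$ centers and $f$ failures can serve a set $X$ of clients is $(|X|(k+f)/\varepsilon)^{O(h(k+f))}$, whatever the size of the graph and its edge lengths.

## 1 Introduction

In $(k,z)$-clustering, we are given weighted clients in a metric space and choose a set $S$ of $k$ centers. Each client pays its weight times the $z$-th power of its distance to $S$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. An *$\varepsilon$-coreset* is a weighted set of points whose cost is within a factor $1\pm\varepsilon$ of the clients' cost, for every $S$.

Cohen-Addad, Saulpic and Schwiegelshohn [CSS21] split the construction of coresets into two tasks. A reference solution $\mathcal A$ determines how to sample, and an *approximate centroid set* bounds the number of solutions that the sample must handle. This gave coresets of size near-linear in $k$ for general, bounded-treewidth and minor-free graphs.

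These results use a graph only through its metric. But roads close and links are added, and one may want to compare solutions under many such events. No fixed coreset can do this. If the clients are the leaves of a star and the center is its hub, one failure makes the cost infinite, and a coreset that omits the affected leaf does not notice. Some information must therefore come from the failed edges. It is not clear that a little is enough: failures interact, and they bring into use edges that were on no shortest path before.

**Question.** *Can one small sample be repaired into a coreset after any $f$ edge failures, using only a few words per failed edge? In minor-free graphs, can its size remain independent of the graph?*

We answer both parts positively. In our bounds, a failure costs as much as a constant number of extra centers.

### 1.1 Our Results

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and positive edge lengths $\ell$. The clients are $P\subseteq V$, with weights $w(p)>0$. We fix a positive integer $z$, take $\varepsilon\in(0,1/2]$, and write $\kappa=k+f$. Hidden constants may depend on $z$, but not on the excluded minor.

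A *scenario* $\sigma=(F,I,S)$ consists of at most $f$ failed edges $F\subseteq E$, at most $f$ inserted edges $I$ with arbitrary nonnegative lengths, and a nonempty set $S\subseteq V$ of at most $k$ centers. Changing the length of an edge counts as one failure and one insertion. Let $d_\sigma(v)$ be the distance from $v$ to $S$ in $G-F+I$. The cost $\mathrm{cost}_\sigma$ of a weighted set is the weighted sum of $d_\sigma(\cdot)^z$.

**Definition 1.** An *$(f,\varepsilon)$-repairable coreset* consists of a summary and a label for each edge of $G$. Given the summary and the labels of any set $F$ of at most $f$ edges, a fixed deterministic procedure outputs a positively weighted set $\Omega_F\subseteq V$ such that
$$\mathrm{cost}_\sigma(\Omega_F)=(1\pm\varepsilon)\,\mathrm{cost}_\sigma(P)\quad\text{for every scenario }\sigma=(F,I,S).$$
If one side is infinite, so is the other. The *size* is $\max_F|\Omega_F|$.

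Our construction uses the following extension of the centroid sets of [CSS21].

**Definition 2.** Let $X\subseteq V$ be nonempty, with a radius $r(p)>0$ for each $p\in X$, and let $\eta\in(0,1/2]$. Two scenarios $\sigma,\sigma'$ are *similar* if, for all $p\in X$,
$$\big|\min\{d_\sigma(p),r(p)/\eta\}-\min\{d_{\sigma'}(p),r(p)/\eta\}\big|\le\eta\, r(p).$$
A *fault-tolerant $\eta$-centroid set* for $X$ is a set of scenarios such that every scenario is similar to one of them.

**Theorem 1.** *Let $\mathcal A$ be a constant-factor approximation for $(k+2f,z)$-clustering in $G$, and let $r(p)=\mathrm{dist}_G(p,\mathcal A)$. There are constants $c,C>0$ for which the following holds. Suppose that every set of at most $m$ clients outside $\mathcal A$ has a fault-tolerant $c\varepsilon^{z+1}$-centroid set of size at most $e^H$, and that*
$$m\ge C\,\Gamma\,\big(H+\kappa\log(m/\varepsilon)\big).$$
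*Then one can construct, with probability at least $9/10$, an $(f,\varepsilon)$-repairable coreset of size $O(m)$. Its summary has $O(m)$ words, its labels have $O(1)$ words, and a repair takes time $O(m\log m)$.*

A word holds a vertex name or a number. The solution $\mathcal A$ can be found in polynomial time, for instance with [MP04]. The rest of the construction is one shortest-path computation followed by sampling.

Our main technical result bounds the centroid sets.

**Theorem 2.** *For all $X$, all radii and all $\eta$, there is a fault-tolerant $\eta$-centroid set of size $(n/\eta)^{O(\kappa)}$. If $G$ is $K_h$-minor-free, there is one of size $(|X|\kappa/\eta)^{O(h\kappa)}$.*

**Corollary 3.** *Every graph has an $(f,\varepsilon)$-repairable coreset of size $O(\Gamma\kappa\log n)$. Every $K_h$-minor-free graph has one of size $O(\Gamma\kappa h\log(\kappa h/\varepsilon))$. In both cases the labels have $O(1)$ words and the summary is linear in the size bound.*

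Planar graphs correspond to $h=5$, and treewidth $t$ to $h=t+2$. The edited graph need not be minor-free. The guarantee holds for all scenarios at once, so the failures may be chosen after seeing the sample. Given a distance oracle for edge failures, such as that of [CCFK17], the cost of any solution in $G-F$ can be estimated with $k|\Omega_F|$ queries instead of $k|P|$.

| Graphs | Reference | Size | Failures |
|---|---|---|---|
| General | [CSS21] | $\tilde O(\Gamma k\log n)$ | none |
| | **This paper** | $O(\Gamma(k+f)\log n)$ | $f$ |
| $K_h$-minor-free | [CSS21], fixed $h$ | $\tilde O(\Gamma k\varepsilon^{-4})$ | none |
| | [CDR+25] | $\tilde O(kh\varepsilon^{-1-z})$ | none |
| | [Cap26], $z\le2$ | $\tilde O(kh\varepsilon^{-2})$ | none |
| | **This paper** | $\tilde O(\Gamma(k+f)h)$ | $f$ |

We complement these bounds as follows.

**Theorem 4.**

1. *If $n$ exceeds a suitable polynomial in $\kappa/\varepsilon$, some $n$-vertex instances require size $\Omega(\kappa\varepsilon^{-2}\log n)$. For $z=1$, some $K_h$-minor-free instances require size $\Omega(\kappa h/\varepsilon)$.*
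2. *Let $k=z=1$, $f\ge2$ and $\varepsilon\le2^{-8}$. Even without insertions, on some instance the summary and some $f$ labels together need $\Omega(f\min\{f,\varepsilon^{-2}\})$ bits.*
3. *If two vertices may fail, and labels are stored on vertices, then on some instance the summary or a label needs $\Omega(\sqrt n)$ bits.*

For minor-free $k$-median, a gap of about $1/\varepsilon$ remains between our upper and lower bounds. We also leave open vertex failures in minor-free graphs of unbounded degree.

### 1.2 Overview of Our Techniques

**Repairing the sample.** Failures cut the shortest-path forest of $\mathcal A$ into $O(\kappa)$ blocks. A block may end up very far from the centers, but each of its clients $p$ stays within $r(p)$ of the block's root. So we write the cost of a client as the cost of its root plus a difference. The root costs require only the weight of each block, which the labels provide. The differences are controlled by $r$, which does not depend on $F$, so one sample estimates them all. A sample may outweigh the block it falls in. We trim the excess, and show that the effect of trimming is itself bounded by a sampling error.

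**Moving many scenarios into one graph.** Distances in a fixed minor-free graph have few patterns, but each scenario has its own graph. We delete a random part of $G$, hoping to remove the failed edges of a scenario while keeping its shortest paths. Deleting single edges does not work, because a path may have arbitrarily many of them. We instead delete small cells, carved in a rescaled metric that accounts for all radii at once. One outcome then serves a sufficiently large fraction of the scenarios.

**Counting broken cells.** The failures break a few cells into fragments, and each fragment acts as a center with an offset. There can be arbitrarily many possible fragments, so we count how they look from $X$. Disjoint fragments can be contracted together, which lets us use the excluded minor. Fragments through a common vertex have a short encoding. Packing-covering duality for subtrees combines the two bounds.

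### 1.3 Roadmap

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the algorithm and proves Theorem 1 from two lemmas, which are proved in Section 5. Section 6 proves Theorem 2 and its consequences, and Section 7 proves Theorem 4.

## 2 Related Work

**Coresets in graphs.** Sizes independent of $n$ were obtained for bounded treewidth in [BBH+20] and for excluded minors in [BJKW21]. They were improved through centroid sets [CSS21], VC-dimension [CDR+25] and pseudodimension [Cap26]. Sampling the difference between the cost of a client and that of its center goes back to Feldman and Langberg [FL11]. Our treatment of huge clients and our variance bound follow [CSS21]. Fault tolerance for coresets is also studied in [PSS26], but as far as we know, no earlier coreset allows edges of the underlying graph to fail.

**Failures in graphs.** The closest work in spirit is by Kleinberg [Kle00]. He showed that a sample of size independent of $n$ detects when $f$ edge failures disconnect a large part of a network. Corollary 5 below is an analogue for delays. Recovering the pieces of a broken spanning tree from ancestry labels and subtree sums is standard; see Dory and Parter [DP21]. Random deletion was used for replacement paths by Weimann and Yuster [WY13] and for spanners by Dinitz and Krauthgamer [DK11]. We carve cells with exponential radii, as Bartal does [Bar96]. Lemma 9 is an elementary statement about trees in the spirit of the bounds on important separators in [ALLS25].

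**Distance patterns.** Balls in $K_h$-minor-free graphs have VC-dimension below $h$ [CEV07, BT15], also when each vertex has its own thresholds [KZ25]. Distance profiles in unweighted graphs are counted in [JR24, BBF+25]. These results concern a single graph, whereas Theorem 2 ranges over all the graphs $G-F$.

## 3 Preliminaries

### 3.1 Routes and Blocks

For a scenario $\sigma=(F,I,S)$, let $S^+$ consist of $S$ and the endpoints of $I$. If $d_\sigma(p)<\infty$, fix a shortest path from $p$ to $S$ in $G-F+I$ and stop it at its first vertex in $S^+$. We call this the *route* of $p$. It is a shortest path in $G-F$. For each vertex $u$ on it, $d_\sigma(p)$ equals the length of the route up to $u$ plus $d_\sigma(u)$.

Let $R=\sum_p w(p)r(p)^z$ be the cost of $\mathcal A$. Routes end in $S^+$ and $|S^+|\le k+2f$, so $R=O(\mathrm{cost}_\sigma(P))$ for every $\sigma$.

Let $T$ be a shortest-path forest of $G$ rooted at $\mathcal A$. A *block* is a component of $T-F$ that contains a client. Its *root* is its top vertex, which is in $\mathcal A$ or is the lower endpoint of a failed edge. There are at most $k+3f$ blocks. Let $W_B$ be the client weight of block $B$, and let $D_B$ be the value of $d_\sigma$ at its root.

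Call $\sigma$ *finite* if $\mathrm{cost}_\sigma(P)<\infty$, and in that case put $Q_\sigma=\sum_B W_BD_B^z$. The tree path from a client $p\in B$ to the root of $B$ survives, so
$$|d_\sigma(p)-D_B|\le r(p),\qquad\text{and hence}\qquad Q_\sigma+R=O(\mathrm{cost}_\sigma(P)).\tag{1}$$

### 3.2 Test Functions

Fix a finite scenario. A client $p\in B$ is *huge* if $D_B>r(p)/\varepsilon$. For $p\in B$, define
$$u_\sigma(p)=\begin{cases}0&\text{if $p$ is huge,}\\ d_\sigma(p)^z-D_B^z&\text{otherwise,}\end{cases}\qquad \psi_B(x)=z\,x\,(D_B+x)^{z-1}\,\mathbf 1[x\ge\varepsilon D_B].$$
The function $\psi_B$ is nondecreasing on $x\ge0$, and $|u_\sigma(p)|\le\psi_B(r(p))$ by (1). Given a threshold $\theta_B\ge0$ for each block, define also
$$v_{\sigma,\theta}(p)=\psi_B\big(\min\{r(p),\theta_B\}\big).$$
Both $u_\sigma$ and $v_{\sigma,\theta}$ vanish on huge clients and on clients in $\mathcal A$.

### 3.3 Two Known Tools

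The following lemmas are standard. Their proofs are in the appendix.

**Lemma 1.** *Let $\Phi$ be a family of functions on a finite probability space, with $|\varphi|\le M$ and $\mathbb E\varphi^2\le\nu$ for all $\varphi\in\Phi$. Suppose that on every set of at most $m$ points, some $e^{H'}$ members of $\Phi$ approximate all the others pointwise within $\varepsilon$, where $H'\ge1$. Then, for independent samples $p_1,\dots,p_m$,*
$$\mathbb E\sup_{\varphi\in\Phi}\Big|\frac1m\sum_i\varphi(p_i)-\mathbb E\varphi\Big|=O\Big(\varepsilon+\sqrt{\nu H'/m}+MH'/m\Big).$$

**Lemma 2** ([CEV07, BT15, KZ25]). *In a $K_h$-minor-free graph with positive lengths, let $Y$ be a finite set of pairs $(p,t)$ of a vertex and a real number. As $v$ ranges over the vertices, the set $\{(p,t)\in Y:\mathrm{dist}(v,p)\le t\}$ takes at most $(|Y|+1)^{h-1}$ values.*

## 4 The Repair Algorithm, and Proof of Theorem 1

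### 4.1 The algorithm

If $R=0$, there are at most $k+2f$ clients and we store them all. Assume $R>0$.

**Preprocessing.**

1. Number the vertices of $T$ in depth-first order. The *record* of a vertex holds its name, the interval of numbers in its subtree, and the client weight of its subtree.
2. Label each edge of $T$ with the record of its lower endpoint. Other edges get an empty label.
3. Draw clients $p_1,\dots,p_m$ independently, choosing $p$ with probability $w(p)r(p)^z/R$. Set $\omega_i=R/(m\,r(p_i)^z)$.
4. The summary holds the records of $\mathcal A$, and the name, number and weight of each sample. Samples are listed by decreasing $r$.

**Repair.** The intervals in the records of $\mathcal A$ and $F$ are nested or disjoint. They determine the block of each sample, and subtracting subtree weights gives each $W_B$. In each block $B$:

1. Go through the samples of $B$ in order, with a budget of $W_B$. Give sample $i$ the weight $\omega_i'$ equal to the smaller of $\omega_i$ and the remaining budget.
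2. Give any unused budget to the root of $B$.

The set $\Omega_F$ consists of the vertices that receive positive weight. It has at most $m+k+3f$ vertices and is computed in time $O(m\log m)$. Its weight in each block $B$ is exactly $W_B$.

### 4.2 Proof of Theorem 1

For a function $u$ on the clients, let $\mathrm{Err}(u)=\sum_i\omega_iu(p_i)-\sum_pw(p)u(p)$.

**Lemma 3.** *For every outcome of the sampling and every finite scenario $\sigma$, there are thresholds $\theta$ such that*
$$|\mathrm{cost}_\sigma(\Omega_F)-\mathrm{cost}_\sigma(P)|\le O(\varepsilon)Q_\sigma+|\mathrm{Err}(u_\sigma)|+|\mathrm{Err}(v_{\sigma,\theta})|.$$

**Lemma 4.** *Under the hypotheses of Theorem 1,*
$$\mathbb E\sup_{\sigma\text{ finite},\ \theta}\frac{|\mathrm{Err}(u_\sigma)|+|\mathrm{Err}(v_{\sigma,\theta})|}{Q_\sigma+R}=O(\varepsilon).$$

*Proof of Theorem 1.* If $\sigma$ is not finite, a whole block is disconnected from $S$. That block has positive weight in $\Omega_F$, so both costs are infinite.

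By Lemma 4 and Markov's inequality, the supremum in that lemma is $O(\varepsilon)$ with probability $9/10$. Lemma 3 and (1) then bound the error by $O(\varepsilon)\,\mathrm{cost}_\sigma(P)$ for all finite scenarios. Rescaling $\varepsilon$ changes only $c$ and $C$. ∎

## 5 Analysis of the Sample

### 5.1 Trimming: Proof of Lemma 3

For a client $p\in B$, let $\delta(p)=d_\sigma(p)^z-D_B^z$. Since $P$ and $\Omega_F$ have the same weight in each block,
$$\mathrm{cost}_\sigma(\Omega_F)-\mathrm{cost}_\sigma(P)=\sum_i\omega_i'\delta(p_i)-\sum_pw(p)\delta(p).$$
A huge client has $|\delta(p)|\le z2^{z-1}\varepsilon D_B^z$. So huge clients contribute $O(\varepsilon)Q_\sigma$ to each sum, and the error is at most
$$O(\varepsilon)Q_\sigma+|\mathrm{Err}(u_\sigma)|+\sum_i(\omega_i-\omega_i')\,|u_\sigma(p_i)|.$$

It remains to bound the last sum. If no sample of $B$ loses weight, set $\theta_B=0$, so that $v=v_{\sigma,\theta}$ vanishes on $B$. Otherwise, let $\theta_B=r(p_i)$ for the first sample $i$ of $B$ that loses weight. In such a block:

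- samples with $\omega_i'<\omega_i$ have $r(p_i)\le\theta_B$, so $|u_\sigma(p_i)|\le v(p_i)$;
- samples with $\omega_i'>0$ have $r(p_i)\ge\theta_B$, so $v(p_i)=\psi_B(\theta_B)$;
- the weights $\omega_i'$ sum to $W_B$, and $v\le\psi_B(\theta_B)$ on all of $B$.

Therefore
$$\sum_{i:\,p_i\in B}(\omega_i-\omega_i')|u_\sigma(p_i)|\le\sum_{i:\,p_i\in B}\omega_iv(p_i)-W_B\psi_B(\theta_B)\le\sum_{i:\,p_i\in B}\omega_iv(p_i)-\sum_{p\in P\cap B}w(p)v(p).$$
The right-hand sides sum to $\mathrm{Err}(v)$. ∎

### 5.2 Concentration: Proof of Lemma 4

Let $\gamma_\sigma=R/(Q_\sigma+R)\le1$. Let $\Phi$ consist of the functions $\varphi=\gamma_\sigma u/r^z$ on $P\setminus\mathcal A$, where $u$ is $u_\sigma$ or $v_{\sigma,\theta}$. Under the sampling distribution,
$$\frac{\mathrm{Err}(u)}{Q_\sigma+R}=\frac1m\sum_i\varphi(p_i)-\mathbb E\varphi.$$
We check the hypotheses of Lemma 1.

**Range and variance.** For $p\in B$, let $\tau(p)=1+D_B/r(p)$. If $p$ is huge, then $\varphi(p)=0$. Otherwise $1\le\tau(p)\le2/\varepsilon$ and $|\varphi(p)|\le z\gamma_\sigma\tau(p)^{z-1}$. So we may take $M=O(\varepsilon^{1-z})=O(\varepsilon\Gamma)$. Moreover $\mathbb E\tau^z\le2^{z-1}/\gamma_\sigma$, which gives
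$$\mathbb E\varphi^2\le z^2\gamma_\sigma^2\,(2/\varepsilon)^{\max(0,z-2)}\,\mathbb E\tau^z=O(\varepsilon^2\Gamma).$$

**Covering.** Fix a set $X$ of at most $m$ clients outside $\mathcal A$, and let $\eta=c\varepsilon^{z+1}$. Form a grid containing $\infty$ and, for each $p\in X$, the number $r(p)/\varepsilon$ and the multiples of $\eta r(p)$ in $[0,r(p)/\eta]$. For a member of $\Phi$, record:

- whether it comes from $u_\sigma$ or $v_{\sigma,\theta}$ (in the first case set $\theta=0$);
- a scenario of the centroid set similar to $\sigma$, and $\gamma_\sigma$ rounded up to a multiple of $\eta$;
- the partition of $X$ into blocks;
- for each block meeting $X$, the values $D_B$ and $\theta_B$ rounded up to the grid, and whether $\theta_B\ge\varepsilon D_B$.

Each failed edge of $T$ cuts off an interval of $X$ in depth-first order, so there are at most $(m+1)^{2f}$ partitions. The number of possible records is thus at most $e^{H'}$, with $H'=H+O(\kappa\log(m/\varepsilon))$.

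Two functions with the same record have the same huge clients in $X$. At any other $p\in X$, we have $d_\sigma(p)\le2r(p)/\varepsilon\le r(p)/\eta$ in both scenarios. So the two functions agree within $2\eta$ on each of
$$\gamma_\sigma,\qquad d_\sigma(p)/r(p),\qquad D_B/r(p),\qquad\min\{1,\theta_B/r(p)\}.$$
They also agree on the indicator in $\psi_B$. The value $\varphi(p)$ is then a fixed polynomial in these four quantities, with Lipschitz constant $O(\varepsilon^{-z})$ on their range. For small $c$, the two functions differ by at most $\varepsilon$ on $X$.

For large $C$ we have $m\ge\Gamma H'$, and Lemma 1 gives the bound $O(\varepsilon)$. ∎

## 6 Fault-Tolerant Centroid Sets: Proof of Theorem 2

Fix $X$, the radii and $\eta$, and let $\xi=|X|\kappa/\eta\ge2$. Let $\mathbb C$ be a maximal family of pairwise non-similar scenarios. It is a centroid set, so it suffices to bound $N=|\mathbb C|$. Rounding each coordinate gives the crude bound
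$$N\le(1+\eta^{-2})^{|X|}.\tag{2}$$

Call $p\in X$ *active* in $\sigma$ if $d_\sigma(p)\le r(p)/\eta$. An *estimate* for $\sigma$ is a function $\hat d\ge d_\sigma$ on $X$ such that $\hat d(p)\le d_\sigma(p)+\eta r(p)$ for all active $p$. Then, for every $p\in X$,
$$0\le\min\{\hat d(p),r(p)/\eta\}-\min\{d_\sigma(p),r(p)/\eta\}\le\eta r(p).$$
Hence **distinct members of $\mathbb C$ have no common estimate.**

Let $\mathcal G_p$ be the set of multiples of $\eta r(p)/4$ in $[0,2r(p)/\eta]$, and let $\mathcal G=\{\infty\}\cup\bigcup_{p\in X}\mathcal G_p$.

### 6.1 General Graphs

For $s\in S^+$, let $a_s$ be $d_\sigma(s)$ rounded up to $\mathcal G$. The function $\hat d(p)=\min_{s\in S^+}(\mathrm{dist}_{G-F}(p,s)+a_s)$ is at least $d_\sigma$. For an active $p$, taking $s$ to be the end of its route gives $\hat d(p)\le d_\sigma(p)+\eta r(p)/4$. So $\hat d$ is an estimate. It is determined by $F$, $S^+$ and the values $a_s$, which gives $N\le(n/\eta)^{O(\kappa)}$.

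### 6.2 Minor-Free Graphs: Carving and Marking Cells

Assume from now on that $G$ is $K_h$-minor-free. We first put all radii on a common scale. For $q\in X$, let $V_q=\{v:\mathrm{dist}_G(q,v)\le2r(q)/\eta\}$, and give each edge the new length
$$\lambda(e)=\sum_{q\in X:\ e\text{ has an endpoint in }V_q}\min\{1,\ell(e)/r(q)\}.$$

**Lemma 5.**

*(a) Let $p\in X$. A path of $\lambda$-length at most $\eta/4$ that starts within distance $r(p)/\eta$ of $p$ has length at most $\eta r(p)/4$.*

*(b) Every route has $\lambda$-length at most $\Lambda=|X|(2f+1)(4/\eta+2)$.*

*Proof.* (a) We use induction along the path. While the length travelled is at most $\eta r(p)/4$, the current vertex lies in $V_p$. The next edge $e$ has $\lambda(e)<1$, so $\ell(e)\le r(p)\lambda(e)$. The length travelled therefore stays at most $r(p)$ times the $\lambda$-length.

(b) Fix $q\in X$. From a vertex of $V_q$, follow a shortest path of $G$ towards $q$, stopping before the first failed edge. This ends at $q$ or at an endpoint of $F$. So $V_q$ is covered by $2f+1$ sets, each of diameter at most $4r(q)/\eta$ in the metric of $G-F$.

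A route is a shortest path in $G-F$. Its part between its first and last visits to one of these sets thus has length at most $4r(q)/\eta$, and at most two of its other edges touch that set. So $q$ contributes at most $(2f+1)(4/\eta+2)$ to its $\lambda$-length. ∎

Let $Z_\sigma$ consist of $S^+$ and the endpoints of $F$, so that $|Z_\sigma|\le4\kappa$. Let $Z=\bigcup_{\sigma\in\mathbb C}Z_\sigma$. By *the routes of $\sigma$* we mean those of its active points.

**Lemma 6.** *There are vertex-disjoint trees in $G$, called cells, that cover $Z$ and in which every path has $\lambda$-length at most $\eta/4$. They can be chosen so that, for at least $N/2$ members of $\mathbb C$, the routes meet at most $L=\xi^{O(1)}$ cells in total.*

*Proof.* Let $\beta=(8/\eta)\ln(4|Z|)$. By (2), $\beta=\xi^{O(1)}$. While some vertex of $Z$ remains in the graph, take the first one and draw a radius from the exponential distribution with rate $\beta$. Remove the $\lambda$-ball of that radius around it, measured in the remaining graph. A shortest-path tree of this ball is a cell. With probability at least $1-|Z|e^{-\beta\eta/8}=3/4$, all radii are at most $\eta/8$.

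Call an edge $e$ *cut* if the first ball to contain one of its endpoints misses the other. By memorylessness, this has probability at most $\beta\lambda(e)$. A path meets at most one more cell than it has cut edges. By Lemma 5(b) and Markov's inequality, the routes of a given scenario meet at most $L=4|X|(1+\beta\Lambda)$ cells with probability at least $3/4$.

For each scenario, both events hold with probability at least $1/2$. Averaging over $\mathbb C$ gives the required outcome. ∎

Fix these cells. A cell is *damaged* in $\sigma$ if it meets $Z_\sigma$. Mark each cell independently with probability $1/(2L)$. Call $\sigma$ *good* if all its damaged cells are marked and its routes meet no other marked cell.

Each of the scenarios from Lemma 6 is good with probability at least $(2L)^{-4\kappa}(1-\frac1{2L})^L\ge\frac12(2L)^{-4\kappa}$. We can therefore fix a marking for which
$$\#\{\text{good }\sigma\in\mathbb C\}\ \ge\ N\cdot\xi^{-O(\kappa)}.\tag{3}$$

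### 6.3 Counting Fragments

Call the vertices of marked cells *marked*. For $p\in X$ and a marked vertex $u$, let $g(p,u)$ be the length of a shortest path in $G$ from $p$ to $u$ on which $u$ is the only marked vertex. Set $g(p,u)=\infty$ if there is no such path. The function $g$ does not depend on the scenario.

Let $Y=\{(p,t):p\in X,\ t\in\mathcal G_p\}$, so that $|Y|=\xi^{O(1)}$. A *$j$-fragment* is a component left after deleting at most $j$ edges from a marked cell. The *shadow* of a fragment $U$ is
$$\mathrm{sh}(U)=\{(p,t)\in Y:\ g(p,u)\le t\text{ for some }u\in U\}.$$

**Lemma 7.** *The $j$-fragments have $\xi^{O(h+j)}$ distinct shadows.*

We first treat two special cases.

**Lemma 8.** *A family of pairwise disjoint fragments has at most $|X|+(|Y|+1)^{h-1}$ distinct shadows.*

*Proof.* Set aside the at most $|X|$ fragments that meet $X$. The shadows of the others involve only unmarked points $p$. Contract each of these other fragments to a vertex and delete all remaining marked vertices. The result is a minor of $G$.

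Choose $t_0$ larger than every threshold in $Y$, and add $t_0$ to the length of each edge incident to a contracted vertex. A path from $p$ to $U$ through another contracted vertex now has length at least $2t_0$. Hence $(p,t)\in\mathrm{sh}(U)$ if and only if the new distance from $p$ to $U$ is at most $t+t_0$. Lemma 2 gives the bound. ∎

**Lemma 9.** *The $j$-fragments containing a given vertex $o$ have at most $(2|Y|+2)^{2j}$ distinct shadows.*

*Proof.* Root the cell at $o$, and write $C_v$ for the subtree of a vertex $v$. For $y=(p,t)\in Y$, let $A_y$ be the set of vertices $u$ of the cell with $g(p,u)\le t$. A $j$-fragment $U\ni o$ is the cell minus disjoint subtrees $C_v$, $v\in J$, with $|J|\le j$. We have
$$y\notin\mathrm{sh}(U)\iff A_y\subseteq\bigcup_{v\in J}C_v.\tag{4}$$

Let $A^*$ be the union of the sets $A_y$ with $y\notin\mathrm{sh}(U)$. Drop each $v\in J$ whose subtree misses $A^*$, and replace each other $v$ by the lowest common ancestor $\mathrm{lca}(A^*\cap C_v)$. The union of the subtrees shrinks but still contains $A^*$, so (4) remains true.

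Each $v\in J$ is now the lowest common ancestor of two, possibly equal, vertices of $A^*$. Choose at most $2j$ elements $y\notin\mathrm{sh}(U)$ whose sets $A_y$ contain these vertices, and let $A'$ be the union of those sets. Then
$$A'\subseteq\bigcup_{v\in J}C_v,\qquad v=\mathrm{lca}(A'\cap C_v)\ \text{ for all }v\in J.$$

We claim that $A'$ and $2j$ bits determine $J$. If $A'$ is empty, so is $J$. Otherwise run the following search from $u=o$. It visits only vertices $u$ that have no proper ancestor in $J$ and whose subtree meets $A'$.

- Compute $u'=\mathrm{lca}(A'\cap C_u)$. Any $v\in J$ on the path from $u$ to $u'$ has $A'\cap C_v=A'\cap C_u$, and so equals $u'$.
- Read one bit telling whether $u'\in J$. If so, end this branch.
- If not, then $u'$ lies in no $C_v$ with $v\in J$, so $u'\notin A'$. At least two children of $u'$ therefore have subtrees meeting $A'$. Recurse on all such children, in a fixed order.

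The leaves of the recursion correspond to the elements of $J$, and every internal node has at least two children. So fewer than $2j$ bits are read. By (4), there are at most $(|Y|+1)^{2j}\,2^{2j}$ shadows. ∎

*Proof of Lemma 7.* Choose one $j$-fragment for each shadow, and root every cell. Repeatedly select a remaining fragment whose top vertex is deepest, and discard all fragments containing that vertex. Any remaining fragment that meets the selected one contains its top vertex, so the selected fragments are pairwise disjoint. Lemma 8 bounds the number of rounds, and Lemma 9 bounds the number of fragments discarded in each round. ∎

### 6.4 Encoding the Good Scenarios

Let $\sigma$ be good. Deleting $F$ from its damaged cells leaves fragments $U_1,\dots,U_s$ with $s\le5\kappa$. If $j_i$ failed edges of the cell touch $U_i$, then $U_i$ is a $j_i$-fragment, and $\sum_ij_i\le2f$. Let $a_i$ be $\max_{u\in U_i}d_\sigma(u)$ rounded up to $\mathcal G$, and define
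$$\hat d(p)=\min\{t+a_i:\ i\le s,\ (p,t)\in\mathrm{sh}(U_i)\},$$
where the minimum of the empty set is $\infty$.

**Lemma 10.** *The function $\hat d$ is an estimate for $\sigma$.*

*Proof.* Both endpoints of every failed edge are marked, so a path with only one marked vertex avoids $F$. If $(p,t)\in\mathrm{sh}(U_i)$, then $p$ reaches $U_i$ within length $t$ in $G-F$, and $d_\sigma(p)\le t+a_i$. Thus $\hat d\ge d_\sigma$.

Now let $p$ be active. Its route ends in $Z_\sigma$, so it has a first marked vertex $u$. As $\sigma$ is good, $u$ lies in a damaged cell, say in $U_i$. Let $x\le r(p)/\eta$ be the length of the route up to $u$. Then $g(p,u)\le x$, so $(p,t)\in\mathrm{sh}(U_i)$ for some $t\le x+\eta r(p)/4$.

Every vertex of $U_i$ is joined to $u$ by a path of the cell that avoids $F$. By Lemma 5(a), this path has length at most $\eta r(p)/4$. Rounding adds at most as much again, so $a_i\le d_\sigma(u)+\eta r(p)/2$. Since $d_\sigma(p)=x+d_\sigma(u)$, we obtain $\hat d(p)\le d_\sigma(p)+\eta r(p)$. ∎

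*Proof of Theorem 2 for minor-free graphs.* We count the possible functions $\hat d$. There are $2^{O(\kappa)}$ choices for $s$ and $j_1,\dots,j_s$, and $\xi^{O(\kappa)}$ choices for $a_1,\dots,a_s$. By Lemma 7, there are $\prod_i\xi^{O(h+j_i)}=\xi^{O(h\kappa)}$ choices for the shadows. Distinct members of $\mathbb C$ have distinct estimates, so at most $\xi^{O(h\kappa)}$ of them are good. By (3), $N\le\xi^{O(h\kappa)}$. ∎

**Remark.** Bounded doubling dimension cannot replace the excluded minor. Take a unit-length clique on $X\cup\{o\}$, with $|X|=2^d$. For the $i$-th subset of $X$, add a vertex joined to $o$ by an edge of length $2^{-i}$, to that subset by edges of length $2$, and to the rest of $X$ by edges of length $3$. The metric has doubling dimension $O(d)$. Yet placing one center at a new vertex and failing its short edge realizes every vector in $\{2,3\}^X$.

### 6.5 Consequences

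*Proof of Corollary 3.* In a $K_h$-minor-free graph, Theorem 2 gives $H=O(h\kappa\log(m\kappa/\varepsilon))$. So $m=O(\Gamma\kappa h\log(\kappa h/\varepsilon))$ meets the condition of Theorem 1.

In a general graph, take $m=C'\Gamma\kappa\log n$ for a large constant $C'$. If $m\ge n$, store all clients. Otherwise $m$ and $1/\varepsilon$ are at most $n$, so $H+\kappa\log(m/\varepsilon)=O(\kappa\log n)$ and Theorem 1 applies. ∎

Theorem 2 also shows that a few random clients suffice to monitor delays.

**Corollary 5.** *Let $G$ be $K_h$-minor-free, and give each client a deadline $r(p)>0$. Draw $O(\varepsilon^{-2}\kappa h\log(\kappa h/\varepsilon))$ clients with probability proportional to their weights. With probability $9/10$, the following holds in all scenarios. The weighted fraction of clients with $d_\sigma\ge(1+\varepsilon)r$ exceeds the fraction of samples with $d_\sigma>r$ by at most $\varepsilon$, and likewise with clients and samples exchanged.*

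*Proof.* Let $\varphi_\sigma$ be $(d_\sigma/r-1)/\varepsilon$ clipped to $[0,1]$. It lies between the indicators of the two events. An $\varepsilon^2$-centroid set approximates these functions within $\varepsilon$. Apply Lemma 1 with $M=\nu=1$, then use Markov's inequality and rescale $\varepsilon$. ∎

## 7 Lower Bounds: Proof of Theorem 4

**Part 1.** Joining $f$ further vertices to a center by inserted edges of length zero turns them into centers. So $\Omega_\emptyset$ is an ordinary $\varepsilon$-coreset for $\kappa$ centers. For $n$ polynomially large in $\kappa/\varepsilon$, such coresets need $\Omega(\kappa\varepsilon^{-2}\log n)$ points in some $n$-point metrics [CLSS22]. For $z=1$, they need $\Omega(\kappa t/\varepsilon)$ points in some graphs of treewidth $t$ [BBH+20]. Graphs of treewidth $h-2$ are $K_h$-minor-free.

For the other two parts we use one graph with unit lengths. A vertex $s$ is adjacent to $u_0,\dots,u_a$ and $v_0,\dots,v_b$. For each pair $(i,j)$, a vertex $p_{ij}$ is adjacent to $u_i$ and $v_j$. A matrix $A\in\{0,1\}^{a\times b}$ specifies which $p_{ij}$ with $i,j\ge1$ are clients, each of weight one. We evaluate the solution $S=\{s\}$.

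**Part 2.** Let $a=\lfloor f/2\rfloor$ and $b=\min\{a,\lfloor2^{-16}\varepsilon^{-2}\rfloor\}$. For $J_1\subseteq[a]$ and $J_2\subseteq[b]$, fail the edges $su_i$ with $i\in J_1$ and $sv_j$ with $j\in J_2$. The distance from $p_{ij}$ to $s$ is $4$ if $(i,j)\in J_1\times J_2$, and $2$ otherwise. Writing $A(J_1,J_2)$ for the sum of that submatrix, the cost is
$$2A([a],[b])+2A(J_1,J_2)\le4ab.$$

Suppose that $A$ and $A'$ have the same summary and the same labels on these $a+b\le f$ edges. Then their costs differ by at most $8\varepsilon ab$ for all $J_1,J_2$. Comparing with $J_1=J_2=\emptyset$ gives $|(A-A')(J_1,J_2)|\le8\varepsilon ab$. Hence $x^\top(A-A')y\le32\varepsilon ab$ for all sign vectors $x,y$.

Suppose also that $A$ and $A'$ differ in at least $ab/4$ entries, of which $n_i\le b$ lie in row $i$. Choose $y$ at random and then $x$ optimally. By Khintchine's inequality, the expected value of $x^\top(A-A')y$ is at least
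$$\sum_i\sqrt{n_i/2}\ \ge\ \sum_i\frac{n_i}{\sqrt{2b}}\ \ge\ \frac{ab}{4\sqrt{2b}}\ >\ 32\varepsilon ab,$$
a contradiction. By the Gilbert–Varshamov bound, there are $2^{\Omega(ab)}$ matrices that pairwise differ in at least $ab/4$ entries. So $\Omega(ab)$ bits are needed.

**Part 3.** Let $a=b$, so that $n=\Theta(a^2)$. When the vertices $u_i$ and $v_j$ fail, $p_{ij}$ is the only remaining vertex cut off from $s$. The cost is therefore infinite exactly when $A_{ij}=1$. The summary and $2a$ labels thus determine all $a^2$ bits of $A$, and for some $A$ one of them has $\Omega(a)$ bits. ∎

## A Deferred Proofs

*Proof of Lemma 1.* We use symmetrization, the sub-Gaussian maximal inequality and the contraction principle; see [BLM13]. Let $\rho=\mathbb E\sup_\varphi|\frac1m\sum_is_i\varphi(p_i)|$, where the $s_i$ are independent random signs. By symmetrization, the quantity to bound is at most $2\rho$.

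The map $x\mapsto x^2$ is $2M$-Lipschitz on $[-M,M]$. So symmetrization and contraction give
$$\mathbb E\sup_\varphi\frac1m\sum_i\varphi(p_i)^2\le\nu+8M\rho.$$
Condition on the sample and replace $\Phi$ by its $e^{H'}$ representatives, at a cost of $\varepsilon$. The maximal inequality and Jensen's inequality yield
$$\rho\le\varepsilon+\sqrt{4H'(\nu+8M\rho)/m}\le\varepsilon+2\sqrt{\nu H'/m}+\rho/2+16MH'/m.$$
Rearranging proves the lemma. ∎

*Proof of Lemma 2.* By the Sauer–Shelah lemma, it suffices to show that no $h$ pairs $(p_1,t_1),\dots,(p_h,t_h)$ are shattered. Suppose they are. Then all $p_i$ lie in one component, to which we restrict. Put $\delta_i(v)=\mathrm{dist}(v,p_i)-t_i$. Let $R_i$ be the set of vertices $v$ for which $i$ is the smallest index minimizing $\delta_i(v)$.

Along a shortest path towards $p_i$, the function $\delta_i$ decreases at least as fast as any other $\delta_l$. So such a path stays in $R_i$ if it starts there. Shattering provides a vertex where only $\delta_i$ is nonpositive. Hence $R_i$ is nonempty, is connected, and contains $p_i$.

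For $i\ne j$, take a vertex where exactly $\delta_i$ and $\delta_j$ are nonpositive. Its shortest paths to $p_i$ and $p_j$ stay in $R_i\cup R_j$, so $R_i$ and $R_j$ are adjacent. Contracting $R_1,\dots,R_h$ gives a $K_h$ minor, a contradiction. ∎
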